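# The First-Order Expressive Power of Spatial Congruence

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatial algebra MC-4 records only whether one region can be moved rigidly into another. Its constraint networks are those of an arbitrary partial order, so they reveal nothing about geometry. We ask how much geometry the relations carry once quantifiers are allowed.

We consider bounded regular closed regions of $\mathbb R^d$, $d\ge 2$, not necessarily connected. Variables may range over all such regions, over the polyhedra, or over the semialgebraic regions. We prove that a relation is first-order definable from MC-4 exactly when it is definable in second-order arithmetic and is unaffected both by moving its arguments separately and by applying one similarity to all of them. Every bijection preserving the relations is, up to congruence, a similarity. Each of 12 of the 16 relations has the full expressive power by itself, and has a theory equivalent to second-order arithmetic. The other four together have a theory in PSPACE.

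## 1. Introduction

Cristani (1999) proposed the algebra MC-4 as a basis for *morphological* reasoning, which concerns the size, shape and internal topology of objects wherever they happen to lie. Its basic relations say that two regions are congruent (CG), that the first is congruent to a proper part of the second (CGPP), the converse (CGPP⁻¹), or none of these (CNO).

The vocabulary seems far too poor for this purpose. It has no word for area, convexity or connectedness. It cannot even say that two regions overlap, since each argument may be moved independently. We ask which morphological notions are nevertheless determined by the four relations.

**Example 1**

Two machines with footprints $x$ and $y$ are used in different seasons. A planner wants a bay $h$ which can take either machine and has no floor to spare. Writing $\le$ for {CG, CGPP} and $<$ for CGPP, the requirement is

$$x\le h\ \wedge\ y\le h\ \wedge\ \neg\exists z\,(x\le z\wedge y\le z\wedge z<h).$$

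The last conjunct holds exactly when, however $x$ and $y$ are placed in $h$, the two placements cover $h$. It thus says something about positions inside $h$, although none of its relations depends on position. □

From this observation we reconstruct Euclidean geometry inside the order. The results hold in every dimension $d\ge2$, for the domains of Section 3, which are closed under unions and differences. Congruence may be taken with or without reflections.

1. MC-4 defines exactly the relations that are invariant in the sense of the abstract and definable in second-order arithmetic (Theorem 1). Connectedness, convexity, equality of volume and homeomorphism are examples.
2. The automorphisms of the order on congruence classes are those induced by scaling and mirroring (Theorem 2).
3. All subsets of MC-4 are classified. Apart from the empty relation, CG and their complements, any single relation defines all the others. In particular CNO alone does (Theorem 3).
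4. Truth of $\exists^*\forall^*\exists^*$ sentences about $\le$ is undecidable (Theorem 4).

Section 2 reviews earlier results and Section 3 fixes the setting. Section 4 carries out the reconstruction, Section 5 gives the classification, and Section 6 concludes.

## 2. Previous Work

Cristani (1999) showed that satisfiability in MC-4 is NP-complete and identified its three maximal tractable subalgebras. The same algebra describes partially ordered time (Anger, Mitra, & Rodriguez, 1999; Broxvall & Jonsson, 2003), and Kompatscher and Pham (2017) classified all constraint languages definable in the random partial order. These results cannot distinguish regions from the elements of that order, whose first-order theory is decidable. Glenis (2006) studied when the relation of fitting is antisymmetric.

Quantified languages for regions go back to Tarski's geometry of solids (Tarski, 1956). Systems based on parthood together with spheres, congruence or related primitives are developed by Bennett, Cohn, Torrini and Hazarika (2000) and compared by Borgo and Masolo (2010). The result closest to ours is due to Davis (2006): the relation "$x$ is closer to $y$ than to $z$" defines every suitably invariant relation that is definable in second-order arithmetic. Davis (2013) proved analogous theorems for topological languages.

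All these languages can express parthood, and their definitions of points rest on it. MC-4 is definable in the language of "closer", but cannot express parthood, so it is strictly weaker. Theorem 1 shows that it still defines every position-independent relation of that language. Our last step, from coordinates and integers to all the definable relations, follows Davis's plan. Representing a point by regions which touch is also a familiar device (see Schoop, 2001). The new part is the recovery of position and distance from congruence classes.

There are similar definability theorems for embeddability orders of finite posets (Ježek & McKenzie, 2010), words (Kudinov, Selivanov, & Yartseva, 2010) and graphs (Wires, 2016; Thinniyam, 2018), and they suggested the form of our results. Their proofs start from small elements and the covering relation. The order of regions has neither minimal elements nor covers. We know of no earlier description of its definable relations or its automorphisms.

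## 3. Regions, Motions and Formulas

Fix $d\ge2$. A *motion* is a roto-translation of $\mathbb R^d$. Everything below also holds if all isometries count as motions. A *copy* of a set is its image under a motion, and $A\le B$ means that $B$ contains a copy of $A$. Similarities may reverse orientation. We write $\overline A$ for closure and $A^\circ$ for interior. Convergence of compact sets is in the Hausdorff metric.

**Lemma 1** *Let $A,B,A_n,B_n$ be non-empty compact sets.*

1. *If $g$ is an isometry and $gA\subseteq A$, then $gA=A$.*
2. *If $A_n\to A$, $B_n\to B$ and $g_nA_n\subseteq B_n$ for motions $g_n$, then a subsequence of $(g_n)$ converges to a motion $g$ with $gA\subseteq B$.*

**Proof**
Both facts are standard. For $p\in A$, the sequence $(g^np)$ has arbitrarily close terms. Hence $p$ is arbitrarily close to points $g^kp$ with $k\ge1$, and lies in the closed set $gA$. In the second claim the sets are uniformly bounded, so the $g_n$ lie in a compact set of motions. The inclusion passes to the limit. □

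In particular, $A\not\le B$ persists under small perturbations of $A$ and $B$.

A *region* is a non-empty compact set equal to the closure of its interior. By Lemma 1, CG is the relation $x\le y\le x$, which we write $x\cong y$. CGPP is the strict order $<$, and CNO is incomparability.

A *code* of a region $x$ is a set $r\subseteq\mathbb Q^d$ with $\overline r=x$. A relation on regions is *analytical* if the corresponding relation on codes is definable without parameters in second-order arithmetic. A *domain* is a family $\mathcal R$ of regions such that:

- $\mathcal R$ contains all $d$-simplices and is closed under similarities;
- if $x,y\in\mathcal R$, then $x\cup y\in\mathcal R$, and $x-y:=\overline{x\setminus y}$ is empty or in $\mathcal R$;
- membership in $\mathcal R$ is analytical.

Examples are all regions, the polyhedra (finite unions of $d$-simplices with real vertices), and the semialgebraic regions. Note that $h-a=h\setminus a^\circ$ whenever $a\subseteq h^\circ$.

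From now on a domain is fixed, and region variables range over it. *Definable* means first-order definable from $\le$ without parameters. There is no symbol for equality of regions.

A relation on $\mathcal R$ is *morphological* if its truth value is unchanged when one argument is replaced by a copy, and also when a single similarity is applied to all arguments. Every definable relation is morphological, because these operations preserve $\le$.

## 4. Recovering Geometry from the Order

We successively represent open sets, points, lengths and numbers by tuples of regions. Quantification over these objects abbreviates quantification over their representatives.

### 4.1 Windows

For $u\le h$ put

$$F_h(u)=\{p\in h^\circ:\ \text{some copy of } u \text{ contained in } h \text{ misses } p\}.$$

This set is open. It is invariant under the group $\mathrm{Sym}(h)$ of motions mapping $h$ onto itself, and it is non-empty exactly when $u<h$. If $u\le z\le h$, then $F_h(z)\subseteq F_h(u)$. We call the sets $F_h(u)$ with $u<h$ the *windows* of $h$, and represent $F_h(u)$ by the pair $(h,u)$.

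Windows can be made small, because a region with small holes cannot slide inside the original region. Let $N_\varepsilon(P)$ be the open $\varepsilon$-neighbourhood of $P$.

**Lemma 2** *Let $P\subseteq h^\circ$ be finite. For all sufficiently small $\varepsilon>0$, every motion carrying $h\setminus N_\varepsilon(P)$ into $h$ belongs to $\mathrm{Sym}(h)$. Consequently, whenever $h\setminus N_\varepsilon(P)\subseteq z\subseteq h$,*

$$F_h(z)=\bigcup_{\sigma\in\mathrm{Sym}(h)}\sigma(h\setminus z).$$

**Proof**
Fix a compact neighbourhood $K\subseteq h^\circ$ of $P$. If the first claim fails, there are $\varepsilon_n\to0$ and motions $g_n\notin\mathrm{Sym}(h)$ with $g_n(h\setminus N_{\varepsilon_n}(P))\subseteq h$. By Lemma 1 we may assume that $g_n\to g\in\mathrm{Sym}(h)$.

Since $gK\subseteq h^\circ$, we have $g_nK\subseteq h$ for large $n$. For large $n$ we also have $N_{\varepsilon_n}(P)\subseteq K$, and therefore $g_nh\subseteq h$. Lemma 1 gives $g_n\in\mathrm{Sym}(h)$, a contradiction.

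The copies of $z$ in $h$ are thus exactly the sets $\sigma z$, which proves the formula. □

**Lemma 3** *For windows $U,V$ of $h$, the relations $U\cap V\ne\emptyset$ and $U\subseteq\overline V$ are definable.*

**Proof**
We claim that $F_h(u)$ meets $F_h(v)$ iff some $z<h$ satisfies $u\le z$ and $v\le z$. Given such a $z$, both windows contain the non-empty set $F_h(z)$. Conversely, suppose that copies of $u$ and $v$ in $h$ both miss $p\in h^\circ$. They miss a small cube $c\subseteq h^\circ$ centred at $p$, and we take $z=h-c$.

Next, $U\subseteq\overline V$ iff every window meeting $U$ meets $V$. Necessity holds because windows are open. For sufficiency, suppose $p\in U\setminus\overline V$. By Lemma 2, the $\mathrm{Sym}(h)$-images of a small open cube centred at $p$ form a window. This window meets $U$ and misses the invariant set $V$. □

Windows cannot separate points exchanged by a symmetry, so we need to recognise the regions without symmetries. Call $h$ a *host* if $\mathrm{Sym}(h)$ is trivial.

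**Lemma 4** *A region $h$ is a host iff*

$$\forall u<h\ \ \exists v\ \bigl(u\le v<h\ \wedge\ \forall z<v\ \ F_h(z)\not\subseteq\overline{F_h(v)}\bigr).$$

*Hence being a host is definable.*

**Proof**
Let $h$ be a host and $u<h$. Choose a copy of $u$ in $h$ and a point $p\in h^\circ$ which it misses. For a sufficiently small cube $c$ centred at $p$, the region $v=h-c$ contains that copy, and $F_h(v)=c^\circ$ by Lemma 2. If $z<v$, a copy of $z$ in $v$ misses a point of $v^\circ$. This point lies in $F_h(z)\setminus c$.

Suppose instead that $\sigma\in\mathrm{Sym}(h)$ is not the identity. Choose $p\in h^\circ$ with $\sigma p\ne p$, and take $\varepsilon$ from Lemma 2 for $P=\{p,\sigma p\}$, with $N_\varepsilon(P)\subseteq h^\circ$. Choose a cube $c\subseteq N_\varepsilon(\{p\})$ disjoint from $\sigma c$, and put $u=h-c$.

Let $u\le v<h$, and place $v$ inside $h$. It contains a copy $gu$ of $u$, and $g\in\mathrm{Sym}(h)$ by Lemma 2. Replacing $v$ by $g^{-1}v$, we have $u\subseteq v\subsetneq h$. Choose a cube $c'$ in the non-empty open set $h\setminus v\subseteq c^\circ$. Then $\sigma c'\subseteq v^\circ$, so $z=v-\sigma c'$ satisfies $z<v$. The sets $h\setminus z$ and $h\setminus v$ have the same union of $\mathrm{Sym}(h)$-images. Lemma 2 gives $F_h(z)=F_h(v)$, and the formula fails. □

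We shall use two supplies of windows.

**(W1)** In any host, $a^\circ$ is a window whenever $a\in\mathcal R$ lies in a sufficiently small neighbourhood of a given finite set of interior points. This is Lemma 2 for $z=h-a$.

**(W2)** A simplex $h$ with pairwise distinct edge lengths is a host, which we call *standard*. Here $a^\circ$ is a window for *every* $a\in\mathcal R$ with $a\subseteq h^\circ$. Indeed, $h-a$ has convex hull $h$, so only the identity carries it into $h$. Every bounded set lies in the interior of a standard host.

### 4.2 The Shape of a Window

So far we know only how the windows of one host overlap. The next lemma compares a window with an arbitrary region. The idea is to perforate the host ever more densely outside the window.

**Lemma 5** *Let $U$ be a window of a host $h$.*

1. *$x\le\overline U$ iff $x\le z$ for every $z\le h$ with $F_h(z)\cap U=\emptyset$.*
2. *$\overline U\le y$ iff every $x\in\mathcal R$ with $x\le\overline U$ satisfies $x\le y$.*

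*Hence both relations are definable, and so is "$\overline U$ is a copy of $x$".*

**Proof**
If $F_h(z)$ misses $U$, then every copy of $z$ in $h$ contains $\overline U$. This proves necessity in the first claim.

For sufficiency, let $P_1\subseteq P_2\subseteq\cdots$ be finite subsets of $O=h^\circ\setminus\overline U$ whose union is dense in $O$. Obtain $z_n$ from $h$ by removing open cubes centred at the points of $P_n$. Take the cubes so small that they lie in $O$ and Lemma 2 applies. Then $F_h(z_n)$ misses $U$, so there are motions $g_n$ with $g_nx\subseteq z_n$. We may assume that $g_n\to g$ and $gx\subseteq h$.

If $gx^\circ$ met $O$, it would contain a point $p$ of some $P_m$. Since $g_n^{-1}p\to g^{-1}p\in x^\circ$, we would have $p\in g_nx\subseteq z_n$ for large $n$. But $p\notin z_n$ for $n\ge m$. Thus $gx^\circ\subseteq\overline U$, and so $gx\subseteq\overline U$.

In the second claim, necessity is transitivity. For sufficiency, approximate $\overline U$ by finite unions of cubes contained in $U$, and apply Lemma 1. □

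### 4.3 Points

Fix a host $h$. The *exterior* of a window $W$ is $W^*=h^\circ\setminus\overline W$. By Lemma 3 we can express that a window meets $W^*$.

Let each of $A_1,\dots,A_k$ be a window or the exterior of one. Let $\mathrm{Meet}(y;A_1,\dots,A_k)$ say that some window $W$ with $\overline W\le y$ meets every $A_i$. This is definable, and

$$\mathrm{Meet}(y;A_1,\dots,A_k)\iff\text{some copy of } y^\circ \text{ meets every } A_i. \tag{1}$$

Indeed, $W\subseteq gy$ implies $W\subseteq gy^\circ$. Conversely, given points $p_i\in A_i\cap gy^\circ$, small open cubes centred at them form a suitable window by (W1).

Let $\mathrm{Touch}(A_1,\dots,A_k)$ be $\forall y\,\mathrm{Meet}(y;A_1,\dots,A_k)$. Then

$$\mathrm{Touch}(A_1,\dots,A_k)\iff\overline{A_1}\cap\dots\cap\overline{A_k}\ne\emptyset. \tag{2}$$

For one direction, let the diameter of $y$ tend to zero and use the compactness of $h$. For the other, place an interior point of $y$ at a common point of the closures.

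Say that a pair of windows $(U,V)$ is a *pointer* if

$$\mathrm{Touch}(U,V)\ \wedge\ \forall y\,\exists W\,\bigl(\overline W\le y\wedge\neg\mathrm{Touch}(U,V,W^*)\bigr).$$

**Lemma 6** *If $(U,V)$ is a pointer, then $\overline U\cap\overline V$ is a single point. Every point of $h^\circ$ arises in this way.*

**Proof**
Since $h=\overline W\cup\overline{W^*}$, equivalence (2) shows that the non-empty set $\overline U\cap\overline V$ lies in sets $\overline W$ of arbitrarily small diameter.

Given $p\in h^\circ$, take $U=p+(0,\varepsilon)^d$ and $V=p+(-\varepsilon,0)^d$ for a small $\varepsilon$. For $W$ take arbitrarily small open cubes centred at $p$. All these sets are windows by (W1). □

Call the points represented by pointers *visible*. Some boundary points of $h$ may be visible. Say that a window $W$ *surrounds* a visible point $p$ if $p\notin\overline{W^*}$. This implies $p\in\overline W$. By the definition of a pointer, every visible point is surrounded by windows of arbitrarily small diameter.

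By (2), the relations $p=q$, $p\in\overline W$ and "$W$ surrounds $p$" are definable for visible points of one host.

### 4.4 Lengths and Numbers

A *rod* is a host together with two distinct visible points of it. Its *length* is the distance between them.

**Lemma 7** *Equality of length is definable, also for rods in different hosts.*

**Proof**
For a rod $\pi=(h,p,q)$, let $T(\pi,y)$ say that $\mathrm{Meet}(y;W,W')$ holds for all windows $W$ surrounding $p$ and $W'$ surrounding $q$. We have three facts.

(a) *If a copy of $y^\circ$ contains $p$ and $q$, then $T(\pi,y)$.* This follows from (1), since $p\in\overline W$ and $q\in\overline{W'}$.

(b) *If $T(\pi,y)$, then $\{p,q\}\le y$.* Let the diameters of $W$ and $W'$ tend to zero, and apply (1) and Lemma 1.

(c) *If $p,q\in h^\circ$ and $\{p,q\}\le y$, then $T(\pi,y)$.* Suppose $p,q\in gy$. If $W$ surrounds the interior point $p$, then $\overline W$ contains a ball about $p$. The open set $gy^\circ$ meets this ball, and hence meets $W$. The same holds at $q$.

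To remove the restriction to interior points, we claim that for every rod $\pi=(h,p,q)$,

$$\{p,q\}\le y\iff\exists\pi'\,\bigl(T(\pi',y)\wedge\forall z\,(T(\pi,z)\to T(\pi',z))\bigr).$$

From left to right, let $\pi'$ consist of the same points $p,q$ in the interior of a standard host, and use (b) and (c).

From right to left, let $\pi'$ have points $p',q'$. Let $z_\varepsilon$ be the union of cubes of side $\varepsilon$ centred at $p$ and $q$. By (a), the hypothesis and (b), we have $\{p',q'\}\le z_\varepsilon$ for every $\varepsilon$. Hence $\{p',q'\}\le\{p,q\}$, and the two pairs are congruent since $p'\ne q'$. Now $T(\pi',y)$ and (b) give $\{p,q\}\le y$.

Finally, two rods have the same length iff their pairs of points fit into the same regions. Pairs of equal length are congruent, and the regions $z_\varepsilon$ distinguish pairs of unequal length. □

We may therefore quantify over lengths. Every positive length occurs, as standard hosts show.

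**Lemma 8** *The order and the sum of lengths are definable. Uniformly in a length $e$, taken as unit, the structure $(\mathbb R,+,\times,<,\mathbb N)$ is interpretable, in such a way that the map sending a length $a$ to the number $a/e$ is definable.*

**Proof**
Every finite set of points lies in the interior of a standard host. So for each $k$ we can express that given lengths are the mutual distances of $k$ distinct points of $\mathbb R^d$.

For $k=3$ this is the relation $\Delta(a,b,c)$ given by $|a-b|\le c\le a+b$. The length $a$ is at most $b$ iff $\forall c\,(\Delta(a,a,c)\to\Delta(b,b,c))$. The sum $a+b$ is the largest $c$ with $\Delta(a,b,c)$. For $k=4$, we have $a^2+b^2=c^2$ iff there are points $o,p,p',q$ with

$$|op|=|op'|=a,\qquad |pp'|=2a,\qquad |oq|=b,\qquad |pq|=|p'q|=c.$$

Represent the number $(a-b)/e$ by the pair of lengths $(a,b)$. Equality, order, addition, the constant $1$ and the relation $r^2+s^2=t^2$ are then definable on all real numbers. Squaring is definable, since $s=t^2$ iff $(s-1)^2+(2t)^2=(s+1)^2$. Multiplication follows from $2st=(s+t)^2-s^2-t^2$.

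To obtain the integers, consider the uniformly definable sets

$$S=\{\,|op|/e:\ p \text{ visible},\ p\ne o,\ p\in\overline U\cap\overline V\,\},$$

where $o$ is a visible point and $U,V$ are windows of the same host. Every non-empty finite set of positive numbers has this form. To see this, choose a finite set $P$ of points at the required distances from $o$. For small $\varepsilon$, take $U=P+(0,\varepsilon)^d$ and $V=P+(-\varepsilon,0)^d$ in a large standard host.

A number $t\ge1$ is an integer iff it belongs to every such $S$ which contains $1$ and satisfies

$$\forall s\,(s\in S\wedge s+1\le t\to s+1\in S).$$

Induction proves one direction, and $S=\{1,\dots,\lfloor t\rfloor\}$ proves the other. □

In $(\mathbb R,+,\times,<,\mathbb N)$, digit expansions represent arbitrary sets of natural numbers. We can thus quantify over subsets of $\mathbb Q^d$ and express every formula of second-order arithmetic.

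### 4.5 Definable Relations and Automorphisms

It remains to connect a region with its codes.

**Lemma 9** *For each $n$, the following relation $L(e;x_1,\dots,x_n;r_1,\dots,r_n)$ between a length, regions and subsets of $\mathbb Q^d$ is definable: there is a similarity $f$ of ratio $e$ such that $f(\overline{r_i})$ is a copy of $x_i$ for every $i$.*

**Proof**
Consider visible points $o,p_1,\dots,p_d$ of a host with $|op_j|=e$ and $|p_jp_k|=\sqrt2\,e$ for $j\ne k$. They are the images of the origin and the standard basis under a unique similarity $f$, which has ratio $e$. For a visible point $p$, the $j$-th coordinate of $f^{-1}(p)$ is the definable number

$$\frac{|po|^2+e^2-|pp_j|^2}{2e^2}.$$

The formula for $L$ asserts that there are a host, points $o,p_1,\dots,p_d$ as above, and windows $U_1,\dots,U_n$ such that, for each $i$:

- $\overline{U_i}$ is a copy of $x_i$;
- $r_i$ has the same closure as $\{f^{-1}(p): p\text{ visible},\ p\in\overline{U_i}\}$.

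The first condition is definable by Lemma 5, and the second is expressed in the real field. All points of $U_i$ are visible, so the second condition says that $f(\overline{r_i})=\overline{U_i}$. Hence the formula implies $L$.

Conversely, let $f$ witness $L$. The sets $f(\overline{r_i})$ belong to $\mathcal R$. Take a standard host whose interior contains them, together with the images of the origin and the standard basis. By (W2), their interiors are the required windows. □

**Theorem 1** *A relation on a domain is first-order definable from MC-4 iff it is morphological and analytical.*

**Proof**
The relation $\le$ is analytical, since a motion is given by finitely many real numbers. Membership in the domain is analytical too. Hence definable relations are analytical, and we have seen that they are morphological.

Conversely, let $R$ be morphological, and let the formula $\rho$ of second-order arithmetic define it on codes. Consider

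$$\exists e\,\exists r_1\dots\exists r_n\,\bigl(L(e;x_1,\dots,x_n;r_1,\dots,r_n)\wedge\rho(r_1,\dots,r_n)\bigr).$$

If $R(x_1,\dots,x_n)$ holds, take $e=1$ and any codes of the $x_i$. If the formula holds, then $R$ holds of the regions $\overline{r_i}$. It therefore holds of their images $f(\overline{r_i})$, and of the copies $x_i$ of these. □

For example, MC-4 formulas express that $x$ is connected, that $x$ is convex, that $x$ and $y$ have equal volume, and that they are homeomorphic. Each polyhedron with algebraic vertices is characterised up to similarity by one formula. Congruence under arbitrary isometries, which Cristani (1999) set aside, is definable from the roto-translational relations.

**Theorem 2** *Let $\Phi$ be a bijection of a domain onto itself which preserves the four basic relations. Then there is a similarity $f$ such that $\Phi(x)\cong f(x)$ for all $x$.*

**Proof**
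The map $\Phi$ preserves all formulas. By Lemmas 7 and 8, it induces an increasing additive bijection of the lengths, which must be multiplication by some $\lambda>0$. Scaling the space by $\lambda$ induces the same map. After composing with the inverse scaling, we may assume that $\Phi$ fixes every length. With $e=1$, it then fixes every number and every subset of $\mathbb Q^d$ in the interpretation.

Fix a simplex $a$ with pairwise distinct edge lengths. For any $x$, and codes $r,s$ of $a,x$, the relation $L(1;a,x;r,s)$ holds. Therefore $L(1;\Phi(a),\Phi(x);r,s)$ holds. This gives an isometry $f_x$ with

$$\Phi(a)\cong f_x(a),\qquad \Phi(x)\cong f_x(x).$$

If all isometries are motions, then $\Phi(x)\cong x$. Otherwise $a$ is not congruent to its mirror image, so the first condition determines the orientation of $f_x$ independently of $x$. Any two of the maps $f_x$ then differ by a motion, and any one of them serves as $f$. □

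The automorphism group of the order on congruence classes is thus $\mathbb R_{>0}\times\mathbb Z/2\mathbb Z$ for roto-translations, and $\mathbb R_{>0}$ for isometries.

## 5. Classification of the Subsets of MC-4

### 5.1 Single Relations

Table 1 divides the 16 relations into three groups.

| Group | Relations | Number |
|---|---|---|
| I | ⊥, CG, and their complements | 4 |
| II | CGPP, {CG, CGPP}, their converses, and the complements of these four | 8 |
| III | CNO, {CG, CNO}, and their complements | 4 |

Table 1: The relations of MC-4. Each relation in groups II and III defines all the others.

The relations of group III are symmetric, so we must recover the direction of the order from them.

**Lemma 10**

1. *If $y_1\not\le x$ and $y_2\not\le x$, then some $w>x$ is incomparable with both $y_1$ and $y_2$.*
2. *If $x\not\le y_1$ and $x\not\le y_2$, then some $w<x$ is incomparable with both $y_1$ and $y_2$.*

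**Proof**
For the first claim, choose a point $p$ whose distance from $x$ exceeds the diameters of $y_1$ and $y_2$. Regions have no isolated points, so $y_i\not\le x\cup\{p\}$. Let $w$ be the union of $x$ and a sufficiently small cube centred at $p$. Then $y_i\not\le w$ by Lemma 1, and $w\not\le y_i$ by comparing diameters.

For the second claim, let $w$ be a finite union of cubes in $x^\circ$. We can choose it arbitrarily close to $x$ in the Hausdorff metric and of arbitrarily small volume. The first choice ensures $w\not\le y_i$, and the second ensures $y_i\not\le w$. □

**Lemma 11** *The relation $\le$ is first-order definable, without parameters, from each relation of groups II and III.*

**Proof**
Up to complement and converse, a relation of group II is $\le$ or $<$. We have $x\le y$ iff $\forall z\,(y<z\to x<z)$. Indeed, if $x\not\le y$, then adding a small cube just outside $y$ gives a region $z>y$ with $x\not\le z$.

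Up to complement, a relation $R$ of group III is {CGPP, CGPP⁻¹} or {CG, CGPP, CGPP⁻¹}. In both cases $x\cong y$ iff $\forall w\,(R(x,w)\leftrightarrow R(y,w))$. For if, say, $y\not\le x$, then Lemma 10 gives a region $w>x$ incomparable with $y$. So CG, CNO and strict comparability, written $\bowtie$, are definable from $R$.

Suppose $y_1\bowtie x$ and $y_2\bowtie x$. They lie on the same side of $x$ iff some $w\bowtie x$ is incomparable with both. One direction is Lemma 10. For the other, a region on the opposite side of $x$ from $w$ is comparable with $w$.

Two pairs $x\bowtie y$ and $a\bowtie b$ have the same direction iff there is a region $t$, with $t\bowtie x$ and $t\bowtie a$, such that:

- $y$ and $t$ lie on the same side of $x$;
- $b$ and $t$ lie on the same side of $a$;
- $x$ and $a$ lie on the same side of $t$.

These conditions force equal directions. Conversely, a large cube $t$ serves for two increasing pairs, and a small cube for two decreasing pairs. From parameters $a\bowtie b$ we therefore define a relation $\sqsubset$, which is $<$ if $a<b$ and is $>$ otherwise.

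To distinguish the two cases, write $\sqsubseteq$ for the union of $\sqsubset$ and CG, and consider

$$\forall h\ \forall x\sqsupset h\ \exists y\sqsupset h\ \neg\exists z\,(h\sqsubset z\wedge z\sqsubseteq x\wedge z\sqsubseteq y). \tag{3}$$

Statement (3) is true for $<$. Let $y$ be the union of $h$ and a cube of smaller volume, at a distance from $h$ exceeding the diameter of $x$. Any $z$ fitting into both $x$ and $y$ fits into $h$ or into the cube, so $h<z$ is impossible.

Statement (3) is false for $>$. Let $h$ contain two disjoint copies of $x$. Then $F_h(x)=h^\circ$ meets $F_h(y)$ for every $y<h$. By the proof of Lemma 3, some $z<h$ lies above both $x$ and $y$.

Thus $x<y$ iff there are $a\bowtie b$ for which (3) and $x\sqsubset y$ hold. □

**Theorem 3** *Let $S$ be a set of MC-4 relations, interpreted over a domain.*

1. *If $S$ is contained in group I, its first-order theory is in PSPACE.*
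2. *Otherwise $S$ defines exactly the morphological analytical relations, and its first-order theory is many-one equivalent to true second-order arithmetic.*

**Proof**
In the first case, formulas speak only of equality between infinitely many congruence classes. A sentence with $n$ variables can be evaluated over $n$ classes, in polynomial space.

In the second case, Lemma 11 and Theorem 1 identify the definable relations. Lemma 8 translates second-order arithmetic into the theory, with the unit quantified existentially. Replacing regions by their codes gives the reverse translation. □

The three maximal tractable subalgebras of Cristani (1999) all contain {CG, CGPP}, so they all fall under the second case.

### 5.2 Three Blocks of Quantifiers

The definitions above use many quantifier alternations. Undecidability needs only two. We use the method of coding a relation and its complement by existential formulas, as in Nies (1996).

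**Theorem 4** *Over any domain, the set of true $\exists^*\forall^*\exists^*$ sentences in the relation $\le$ is undecidable.*

**Proof**
The $\forall^*\exists^*$ sentences with one binary predicate $E$ and no equality form a conservative reduction class (Börger, Grädel, & Gurevich, 1997, Chapter 3). Consequently, no decidable set contains all such sentences having a finite model while excluding all unsatisfiable ones.

With parameters $a,b,m$, define the formulas

$$V_c(x):\quad a\le x\wedge b\le x\wedge x\le m\wedge x\le c,$$

$$J_c(x,y):\quad\exists z\,(x\le z\wedge y\le z\wedge z\le m\wedge z\le c).$$

With further parameters $c_1,c_2,c_0,c_+,c_-$, let $D$ be the set of pairs $(x,x')$ satisfying $V_{c_1}(x)\wedge V_{c_2}(x')\wedge J_{c_0}(x,x')$. Say that $E_\pm$ holds between $(x,x')$ and $(y,y')$ when $J_{c_\pm}(x,y')$ holds.

Let $\psi$ be a sentence of the class above, with its matrix in negation normal form. Let $\psi'$ assert that there are parameters such that:

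- $D$ is non-empty;
- $E_+$ and $E_-$ are complementary on $D$;
- $\psi$ holds on $D$ when $E$ is replaced by $E_+$ and $\neg E$ by $E_-$.

Since $D$, $E_+$ and $E_-$ are existential, $\psi'$ has an $\exists^*\forall^*\exists^*$ prenex form. If $\psi'$ is true, then $\psi$ is satisfiable. It remains to prove $\psi'$ when $\psi$ has a model $(\{1,\dots,n\},E)$.

Take incomparable boxes $a,b$ containing the origin and of diameter at most $1$, for instance a cube and a longer, thin box. For $1\le i\le2n$, let $v_i$ be the union of $a$ and the translate of $b$ by $(10i,0,\dots,0)$. The $v_i$ have distinct diameters. Let $m$ be a cube containing them all.

Call the sets $v_i$ and $v_i\cup v_j$ *clusters*. By connectedness and Lemma 1, a copy of $a$ or $b$ inside a cluster is a whole component of the same kind. Hence a subset of $v_i$ containing copies of both $a$ and $b$ equals $v_i$. Also, $v_k\le v_i\cup v_j$ only if $k\in\{i,j\}$.

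For a family $\mathcal C$ of clusters, let $[\mathcal C]$ be a union of copies of its members and one extra copy of $a$, at mutual distances exceeding the diameter of $m$. The extra copy keeps the union non-empty. A region fits into both $m$ and $[\mathcal C]$ iff it fits into $a$ or into a single member of $\mathcal C$.

Put $c_1=[\{v_1,\dots,v_n\}]$ and $c_2=[\{v_{n+1},\dots,v_{2n}\}]$. Then $V_{c_1}$ and $V_{c_2}$ define the copies of the listed regions. For $B\subseteq\{1,\dots,n\}^2$ and $c=[\{v_i\cup v_{n+j}:(i,j)\in B\}]$, the formula $J_c(v_i,v_{n+j})$ holds iff $(i,j)\in B$.

Choose $c_0,c_+,c_-$ in this way for the identity relation, for $E$ and for its complement, respectively. Up to congruence, $D$ consists of the pairs $(v_i,v_{n+i})$, and $(D,E_+)$ is the given model. Since $\psi$ does not use equality, $\psi'$ is true. □

## 6. Conclusions

Constraint networks over MC-4 express only properties of partial orders. With quantifiers, over the domains considered here, the same relations express every analytical property of relative size, shape and internal topology. The price is a theory as hard as second-order arithmetic, and the only subsets of the algebra which avoid it are those that can say nothing beyond congruence.

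Two questions remain open. Theorem 4 does not settle the $\exists^*\forall^*$ fragment. Our proofs also use regions with holes and with several components, so they do not cover variables restricted to connected or to convex regions.
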